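\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\la}{\mathsf{a}}
\newcommand{\lb}{\mathsf{b}}
\newcommand{\lc}{\mathsf{c}}
\newcommand{\lee}{\mathsf{e}}
\newcommand{\eps}{\epsilon}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$\par\smallskip}

\begin{document}
\title{On the Convergence Rate of Sliding Window Lempel-Ziv for Interval Exchange Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jain and Bansal bounded the compression ratio of the Sliding Window Lempel-Ziv algorithm on irrational rotations by $O(n^{-a}\log n)$, where $n$ is the window size and $a<1$ is arbitrary. We sharpen this bound and extend it to interval exchange transformations coded by finitely many intervals. For every ergodic exchange the ratio is $O(\log n/n)$ on logarithmic average over the windows. In genus one, which includes the rotations, this holds at every window. In genus at least two the ratio is $O(\log n\log\log n/n)$ for almost every length vector, and this order is attained at infinitely many windows if the coding distinguishes the exchanged intervals. For such codings in genus at least two, a residual set of length vectors attains the worst possible order $\log^2n/n$ infinitely often, and every intermediate order satisfying a mild regularity condition also occurs.
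\end{abstract}

\section{Introduction}
Return times have been the main tool for analyzing string matching codes since the work of Wyner and Ziv~\cite{WZ89} and Ornstein and Weiss~\cite{OW}. Wyner and Ziv~\cite{WZ94} used them to prove that the Sliding Window Lempel-Ziv (SWLZ) algorithm approaches the entropy of a stationary ergodic source as the window size $n$ grows. Lastras-Monta\~no~\cite{LM} estimated the speed of this convergence for Markov sources.

For zero entropy sources the question was taken up by Jain and Bansal~\cite{JB13}. Using the recurrence theorem of Kim and Park~\cite{KP}, they gave the bound $O(n^{-a}\log n)$, for any $a<1$, for the compression ratio $R(n)$ of an irrational rotation. The journal version~\cite{JB15} lets $a$ tend to $1$ with $n$. Their bound for other processes assumes a convergence rate in the recurrence law. They also point to interval exchanges, almost all of which have recurrence exponent one by a theorem of Kim and Marmi~\cite{KM}.

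A second approach bounds the number of Lempel-Ziv phrases by the number of distinct substrings~\cite{RRRS,KNP}. Wu~\cite{Wu} has recently used it to obtain convergence rates for finite windows. An interval exchange sequence has $O(L)$ substrings of length $L$, so these bounds, applied to blocks of $n$ symbols, give $R(n)=O(\log^2n/n)$. This is the best earlier estimate for general interval exchanges that we know of. It is the same for all of them.

In this paper we show that the true rate depends on the genus and on the lengths of the intervals. Write
\[
Q(n)=\frac{nR(n)}{\log n}.
\]
Consider an exchange with irreducible permutation, coded by a partition into finitely many intervals. For the lower bounds we assume that the coding distinguishes the exchanged intervals. We prove the following for almost every starting point.
\begin{enumerate}
\item For every ergodic exchange, $Q$ has bounded logarithmic averages. In genus one, $Q$ is bounded, with no Diophantine condition (Result 1).
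\item In genus at least two, for almost every length vector and all large $W$,
\[
c\log\log W\le\max_{2\le n\le W}Q(n)\le C\log\log W .
\]
This is our main result (Result 2).
\item In genus at least two, $Q(n)$ has order $\log n$ infinitely often for a residual set of length vectors. Any nondecreasing unbounded $\phi(n)\le\log n$ with $\phi(n^2)=O(\phi(n))$ is the exact upper order of $Q$ for some length vector (Result 3).
\end{enumerate}

Several ingredients have a history. Kac's lemma is used in~\cite{WZ94} for cylinder sets; we apply it to intervals near the discontinuities. Nearly invariant subsystems are familiar from examples of non-unique ergodicity such as Keane's~\cite{Keane}. The Borel-Cantelli argument is in the spirit of Masur's logarithm law~\cite{Masur} and Marchese's Khinchin theorem~\cite{Marchese}, and it uses a known tail estimate for Rauzy-Veech induction~\cite{Kerckhoff,AGY}.

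Section II describes the mechanism informally. Section III contains the statements on return times. Section IV turns them into bounds on the compression ratio, and Section V concludes.

\section{Motivation}
Under a rotation, some iterate of order $p\le n$ moves every point by less than $1/n$. Copying from $p$ places back then fails only when the orbit passes within $1/n$ of an endpoint of the partition. This suggests a bounded number of phrases per $n$ symbols.

Now take four intervals in the order $\lee\,\lc\,\la\,\lb$ and rearrange them as $\lc\,\lb\,\lee\,\la$. Give $\lee$ a small length $\eps$, and let the lengths of $\la$ and $\lb$ be in the golden ratio. An orbit drifts through $\lc$ in steps of size $\eps$ and emits one symbol about $1/\eps$ times. It then passes through $\lee$ and starts to follow the golden rotation on $\la$ and $\lb$. If the window is somewhat shorter than the drift, the encoder has by then forgotten this rotation. Learning a Fibonacci word afresh takes a logarithmic number of phrases~\cite{BS}. So we expect about $\log(1/\eps)$ phrases per $n$ symbols.

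We shall see that a typical exchange of higher genus contains rescaled copies of this picture, with $1/\eps$ a power of $\log n$. They account for the factor $\log\log n$.

\section{Return Times for Interval Exchanges}
Logarithms are to base $2$, and $\mu$ is Lebesgue measure on $[0,1)$. A permutation $\pi$ is a pair of orderings of $d\ge2$ letters, called the top and bottom rows. We always take $\pi$ \emph{irreducible}: for $0<k<d$, the first $k$ letters of the two rows form different sets. Let $\Delta$ be the simplex of positive vectors $\lambda=(\lambda_\alpha)$ with sum $1$, with the maximum norm.

The interval exchange $T=(\pi,\lambda)$ cuts $[0,1)$ into half-open intervals $I_\alpha$ of lengths $\lambda_\alpha$ in the top order and translates them into the bottom order. The $d-1$ interior endpoints of the $I_\alpha$ are its \emph{breakpoints}. We say that $\pi$ has \emph{genus one} if the bottom row is obtained by cutting the top row into two or three blocks and reversing the order of the blocks. Otherwise $\pi$ has \emph{higher genus}.

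A \emph{coding} is a partition of $[0,1)$ into $m$ intervals, each labelled by a symbol. Labels may repeat, and the alphabet has between $2$ and $m$ symbols. The coding is \emph{separating} if the label of a point determines the interval $I_\alpha$ containing it. For a starting point $y$, put $y_t=T^ty$ and let $x_t$ be the label of $y_t$.

\subsection{Close Returns}
Let $B$ consist of the endpoints of the intervals $I_\alpha$, of their images, and of the intervals of the coding. Thus $|B|\le2d+m$. Let $r(y)$ be the distance from $y$ to $B$, and define
\begin{align*}
\tau(y)&=\inf\{k\ge1:|T^{-k}y-y|<r(y)\},\\
A_n&=\{y:\tau(y)>n\}.
\end{align*}

\head{Theorem 1:} If $r\le s$ on $A_n$, then
\begin{equation}\label{eq:An}
\mu(A_n)\le\frac{2|B|}{n}\big(3+\log^+(ns)\big).
\end{equation}
Moreover, for every integer $W\ge1$,
\begin{equation}\label{eq:Asum}
\sum_{n=1}^W\mu(A_n)\le2|B|(2+\log W).
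\end{equation}

\head{Proof of Theorem 1:} For $i\ge0$ let $F_i=\{2^{-i-1}\le r<2^{-i}\}$. This set is covered by $2|B|$ half-open intervals of length $2^{-i-1}$. Let $U$ be its intersection with one of them. Any $y,y'\in U$ satisfy $|y-y'|<r(y)$. Hence on $U$ the function $\tau$ is at most the first return time to $U$ under $T^{-1}$. By Kac's lemma, that return time has integral at most $1$ over $U$. Therefore
\begin{equation}\label{eq:kac}
\int_{F_i}\tau\,d\mu\le2|B|.
\end{equation}

The points outside the sets $F_i$ with $i<\log n$ satisfy $r<1/n$, so they have measure at most $2|B|/n$. Of these sets, only those with $2^{-i-1}\le s$ can meet $A_n$, and there are at most $2+\log^+(ns)$ of them. By (\ref{eq:kac}), each contributes at most $2|B|/n$. This proves (\ref{eq:An}).

The left side of (\ref{eq:Asum}) is at most $\int\min(\tau,W)\,d\mu$. Use (\ref{eq:kac}) for $i<\log W$, and the bound $W$ on the remaining set, whose measure is at most $2|B|/W$. \done

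\subsection{Rauzy-Veech Induction}
We recall the standard facts that we need; see~\cite{Veech,Yoccoz}. In one step of the induction the last letters of the two rows compete, and the one with the longer interval \emph{wins}. A piece as long as the loser's interval is removed from the right end of the domain. The first return map to what remains is again an exchange on the same letters. The winner's row is unchanged. In the other row the loser moves to the place just after the winner.

The permutations reachable from $\pi$ form its \emph{Rauzy class}. They are irreducible, and each can be reached from any other. For almost every $\lambda$ no tie ever occurs, so $\lambda$ follows an infinite path in the class.

A finite path $\eta$ has a nonnegative integer matrix $M_\eta$ of determinant $1$, and $M_{\eta\eta'}=M_\eta M_{\eta'}$. The \emph{cell} of $\eta$, that is, the set of $\lambda\in\Delta$ that follow it, consists of the vectors $\lambda=M_\eta\lambda'$ in $\Delta$ with $\lambda'>0$. Here $\lambda'$ is the length vector of the induced exchange, which acts on an interval $J=[0,\ell)$. We call $\lambda'/\ell\in\Delta$ the \emph{normalized vector}.

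The return time $h_\alpha$ of the induced interval $I'_\alpha$ is the sum of column $\alpha$ of $M_\eta$. The entries of this column count the visits to the original intervals before the return. The intervals $T^kI'_\alpha$, $0\le k<h_\alpha$, are the \emph{floors} of the \emph{tower} over $I'_\alpha$. The floors of all towers partition $[0,1)$, so
\begin{equation}\label{eq:area}
\sum_\alpha h_\alpha\lambda'_\alpha=1 .
\end{equation}
A step subtracts the loser's length from the winner's and adds the winner's return time to the loser's. It changes no other length or return time. In particular it at most doubles $H=\max_\alpha h_\alpha$.

Fix a member $\pi_0$ of the class; in higher genus it will be the one from Theorem 3. There is a loop at $\pi_0$ with a positive matrix. Repeating it gives a loop $\omega$ all of whose matrix entries lie in $[2,\kappa]$, for some integer $\kappa$. After any path ending with $\omega$,
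\begin{equation}\label{eq:bal}
H/\kappa\le h_\alpha\le H\ \text{ for all }\alpha,\qquad \ell\ge1/H .
\end{equation}

From now on $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\pi$, on $m$, and on the constant $\gamma$ of the code in Section IV. Positive matrices contract the Hilbert metric, so the cell of a path containing $k$ disjoint copies of $\omega$ has diameter at most $C2^{-ck}$. An infinite path containing infinitely many copies of $\omega$ is followed by exactly one $\lambda$, and the corresponding $T$ is uniquely ergodic.

Suppose that an infinite path is cut into pieces, each ending with $\omega$. Call the end of the $j$th piece \emph{stage} $j$, and let $H_j$ be the largest return time there, with $H_0=1$. The matrix of each piece has all entries at least $2$. Hence $H_{j+1}\ge2H_j$, and a passage through any tower of stage $j+1$ visits every floor of stage $j$. Every orbit segment of length $2H_{j+1}$ contains such a passage. By (\ref{eq:area}) and (\ref{eq:bal}), the floors of stage $j\ge1$ have length at most $\kappa/H_j$. So for $n\ge2H_{j+1}$ we have $r\le\kappa/H_j$ on $A_n$, and (\ref{eq:An}) gives the following.

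\head{Critical Observation 1:} If $j\ge1$ and $2H_{j+1}\le n<2H_{j+2}$, then
\[
n\mu(A_n)\le C\log(H_{j+2}/H_j).
\]

Next let $v$ be a breakpoint of an induced exchange on $J$. We claim that there is $p\ge0$ such that $T^pv$ is a breakpoint of $T$ and $Tv,\dots,T^pv\notin J$. Initially $p=0$ works. A step won by the top letter shrinks $J$ and keeps the breakpoints. A step won by the bottom letter shrinks $J$ to $[0,w)$, where $w$ is the last breakpoint, and replaces $w$ by its preimage under the previous induced map. The claim persists in both cases.

In particular $p<H$. Suppose that $v$ lies strictly between two points whose iterates visit the same intervals $I_\alpha$ at times $0,\dots,p$. The segment between them is translated at each step, so at time $p$ it lies in one $I_\alpha$ and has the breakpoint $T^pv$ in its interior. This is impossible, and we obtain:

\head{Critical Observation 2:} For a separating coding, if $v$ lies strictly between $y_s$ and $y_t$, then $x_s^{s+H-1}\ne x_t^{t+H-1}$.
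\smallskip

Now choose $\lambda$ uniformly in $\Delta$, and end each piece as soon as it contains a full copy of $\omega$. Let $\lambda^{(j)}$ be the normalized vector at stage $j$. Part (i) of the next theorem is known. We include a proof, following Kerckhoff~\cite{Kerckhoff} and Avila, Gou\"ezel and Yoccoz~\cite[Appendix A]{AGY}, to have it in the form we use.

\head{Theorem 2:} (i) All stages exist almost surely. There is $\sigma>0$ such that for $j\ge0$ and $u\ge1$,
\[
P(H_{j+1}>uH_j\mid\text{path up to stage }j)\le Cu^{-\sigma}.
\]
(ii) For large integers $q$, let $U_q\subset\Delta$ be a ball of radius at least $q^{-1/(2d)}$. Almost surely, for every large $q$ there is $j\in[q^2,4q^2]$ with $\lambda^{(j)}\in U_q$.

\head{Proof of Theorem 2:} Since $\lambda=M_\eta\lambda'$ is linear in $\lambda'$, the vector $(h_\alpha\lambda'_\alpha)$ is uniform on $\Delta$ given any finite path $\eta$. In particular, a competitor $\alpha$ beats $\alpha'$ with conditional probability $h_{\alpha'}/(h_\alpha+h_{\alpha'})$.

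(i) Condition on a path with largest return time $H$, and keep this value of $H$ fixed. At later times call a letter \emph{large} if its return time is at least $H$, and \emph{small} otherwise. Suppose that all return times are at most $K_1H$ and that some letter is small. We show that, with probability bounded below, another letter becomes large while the return times remain $O(H)$. The bounds depend only on $K_1$ and $\pi$.

Take a shortest path to a permutation in which a small letter ends a row. One exists because every letter competes somewhere in $\omega$. This path has bounded length and only large letters compete along it. So it is followed with probability bounded below, and it leaves all return times at most some $K_2H$.

From this point, continue until another letter becomes large. A winner stays last in its row, and a small letter that loses to a large one becomes large. Hence all winners before the final step are small, and the lengths of the large letters stay fixed until that step. With probability at least $1/2$, all products $h_\alpha\lambda'_\alpha$ are at least $1/(2d^2)$ at the start of this phase. On that event (\ref{eq:area}) keeps all return times at most $2d^2K_2H$ before the final step. The phase ends because $\sum h_\alpha$ increases at each step, and the final step at most doubles the bound.

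After at most $d-1$ such rounds all return times are comparable to $H$. A bounded path leading to $\pi_0$ and then through $\omega$ now has probability bounded below. Thus there are $K_3>1$ and $p_0>0$ such that, given any past, a new copy of $\omega$ is completed with probability at least $p_0$ before the largest return time grows by more than a factor $K_3$.

Start a new trial each time this factor is exceeded. A trial multiplies the largest return time by at most $2K_3$. Hence $H_{j+1}>(2K_3)^kH_j$ has conditional probability at most $(1-p_0)^k$, which proves (i).

(ii) For $q\le i<2q$, let $E_i$ be the event that the cell of the path from stage $i^2$ to stage $(i+1)^2$ lies in $U_q$. It is determined at stage $(i+1)^2$, and it implies $\lambda^{(i^2)}\in U_q$. That cell has diameter at most $C2^{-cq}$. So for large $q$, the event $E_i$ occurs whenever $\lambda^{(i^2)}$ lies in the concentric ball of half the radius.

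By (\ref{eq:bal}) and the first sentence of the proof, the density of $\lambda^{(i^2)}$ given the path up to stage $i^2$ is bounded below. Thus $E_i$ has conditional probability at least $cq^{-1/2}$. All $q$ events fail with probability at most $(1-cq^{-1/2})^q$. This is summable in $q$, and the Borel-Cantelli lemma applies. \done

\subsection{Slow Returns in Higher Genus}
Two letters \emph{cross} if the two rows order them differently. A permutation is irreducible exactly when its crossing graph is connected.

\head{Theorem 3:} If $\pi$ has higher genus, its Rauzy class contains a permutation $\pi_0$ with four letters $\la,\lb,\lc,\lee$ such that $\la$ crosses $\lb$, the letter $\lc$ crosses neither of them, and $\lee$ crosses $\lc$ and at least one of $\la,\lb$.

\head{Proof of Theorem 3:} It suffices to find, in some member of the class, a crossing pair $\la,\lb$ and a third letter crossing neither. By connectedness there is then a letter $\lc$ at distance exactly two from $\{\la,\lb\}$, and we take $\lee$ to be the intermediate letter.

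Suppose that $\pi$ has no such triple. Then ``equal or not crossing'' is an equivalence relation. Its classes are consecutive in the top row, because a letter that lies between two others and crosses both forces those two to cross. So $\pi$ reverses a sequence of blocks, and by hypothesis there are at least four blocks.

Let the last top letter win one step. The last letter of the first block then moves, in the bottom row, to just after the last block, which stands first in that row. This letter now precedes the second and third blocks in both rows, and those two blocks still cross. This gives the triple. \done

These four letters give a nonsingular $4\times4$ submatrix of the antisymmetric crossing matrix. The rank of that matrix is constant on the class and equals twice the genus of the associated surface. For two or three reversed blocks the rank is $2$. So our use of the word genus agrees with the usual one.

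The letter $\lc$ lies on the same side of both $\la$ and $\lb$ in both rows. Name the pair so that $\la$ is the nearer to $\lc$ in the top row. Put $\theta=(\sqrt5-1)/2$, and let $\Omega_\eps$ be the set of $\lambda\in\Delta$ with
\[
\Big|\lambda_\la-\frac{1-\theta}2\Big|<\eps,\quad
\Big|\lambda_\lb-\frac\theta2\Big|<\eps,\quad
\eps<\lambda_\lee<2\eps,
\]
and $\lambda_\alpha<\eps^2$ for $\alpha\notin\{\la,\lb,\lc,\lee\}$. This set is open, and for small $\eps$ it contains a ball of radius $\eps^2/2$. On it, $\lambda_\lc=1/2+O(\eps)$.

\head{Theorem 4:} There is an absolute integer $K\ge2$ with the following property. Let $\eps$ be small enough in terms of $d$, and let $S=(\pi_0,\lambda)$ with $\lambda\in\Omega_\eps$. Then there are an interval $Y$ of length between $\eps/3$ and $\eps$ and a breakpoint $v$ of $S$ such that every orbit $z_j=S^{j-1}z_1$, $j\in\mathbb Z$, with $z_1\in Y$ satisfies:
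\begin{enumerate}
\item[(a)] If $1\le i\le\eps^{-1/3}$, then $z_i$ is at distance at least $\frac1{10i}$ from $0$, from $1$, and from every $z_j$ with $i-\frac1{10\eps}\le j<i$.
\item[(b)] If $1\le i\le\eps^{-1/3}/K$, then each of $(v-\frac1{10i},v)$ and $(v,v+\frac1{10i})$ contains some $z_j$ with $i\le j<Ki$.
\end{enumerate}

\head{Proof of Theorem 4:} The conclusions are invariant under $z\mapsto1-z$, and the orbit segments used below avoid the breakpoints. So we may assume that the rows contain $\lc\,\la\,\lb$ and $\lc\,\lb\,\la$, respectively. Letters other than the four named ones change endpoints and translations by $O(\eps^2)$. We omit these errors when listing intervals, since the inclusions below have margins of order $\eps$. There are two cases.

\emph{Case 1: the top order is $\lee\lc\la\lb$, and the bottom order is $\lc\lb\lee\la$ or $\lc\lb\la\lee$.} Here $I_\lee=[0,\lambda_\lee)$ and $SI_\lc=[0,\lambda_\lc)$. Let $Z=[\lambda_\lee/3,2\lambda_\lee/3]$. On $SI_\lc$ the map $S^{-1}$ adds $\lambda_\lee+O(\eps^2)$, so $S^{-k}Z\subset[0,1/4]$ for $0\le k\le\frac1{10\eps}$. For the bottom order $\lc\lb\lee\la$, put $Y=SZ$. For the order $\lc\lb\la\lee$, the interval $SZ$ lies in $I_\lb$, within $O(\eps)$ of $1$, and we put $Y=S^2Z$.

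\emph{Case 2: the top order is $\lc\la\lee\lb$ or $\lc\la\lb\lee$, and the bottom order is $\lee\lc\lb\la$.} Let $Z=[\lambda_\lc+\lambda_\lee/3,\lambda_\lc+2\lambda_\lee/3]$, which lies in $I_\la\cap SI_\lc$. On $SI_\lc$ the map $S^{-1}$ subtracts $\lambda_\lee+O(\eps^2)$, so $S^{-k}Z\subset[1/4,1/2+O(\eps)]$ for $0\le k\le\frac1{10\eps}$. Put $Y=SZ$.

In both cases $Y$ has length $\lambda_\lee/3$ and lies within $O(\eps)$ of $(1+\theta)/2$. Also, for $-\frac1{10\eps}\le j\le0$,
\begin{equation}\label{eq:past}
z_j\in[0,\tfrac12+O(\eps)]\cup[1-O(\eps),1].
\end{equation}

Up to errors $O(\eps)$, the map $S$ adds $\theta/2$ on $I_\la=[\frac12,1-\frac\theta2)$ and subtracts $(1-\theta)/2$ on $I_\lb=[1-\frac\theta2,1)$. Write $\{\cdot\}$ for the fractional part and $\|\cdot\|$ for the distance to the nearest integer. Since $\|k\theta\|\ge\frac1{3k}$ for $k\ge1$, the point $\{i\theta\}$ is at distance at least $\frac1{3(i+1)}$ from $0$, $1-\theta$ and $1$. For $i\le\eps^{-1/3}$, an error $O(i\eps)=O(\eps^{1/3}/i)$ is small compared with this distance. Induction on $i$ therefore gives
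\begin{equation}\label{eq:shadow}
z_i=\frac{1+\{i\theta\}}2+O(i\eps),\qquad1\le i\le\eps^{-1/3}.
\end{equation}

The main term in (\ref{eq:shadow}) is at distance at least $\frac1{6i}$ from $\frac12$, from $1$, and from the earlier main terms. Together with (\ref{eq:past}), this proves (a).

Let $v=1-\theta/2+O(\eps)$ be the right endpoint of $I_\la$. Any $k$ consecutive multiples of $\theta$ leave gaps $O(1/k)$ modulo $1$. So for a large absolute $K$, the main terms with indices in $[i,Ki)$ meet every subinterval of $[\frac12,1]$ of length $\frac1{40i}$. Apply this to the two intervals $v\pm[\frac1{40i},\frac1{20i}]$. The errors in (\ref{eq:shadow}) are $O(\eps^{2/3})$, which is less than $\frac1{40i}$ for small $\eps$. This proves (b). \done

\section{Convergence Rate of the Compression Ratio}
\subsection{The Sliding Window Lempel-Ziv Algorithm}
We use the version in~\cite{JB13}, writing $n\ge2$ for the window size $n_w$ there. Let $\beta\ge1$ be the number of bits in an uncoded symbol. The input $x_1^N$ is processed as follows.
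\begin{enumerate}
\item \emph{Initialization}: Send $x_1^n$ uncoded and set $t=n+1$.
\item \emph{Matching}: Find the largest $L\le N-t+1$ such that $x_t^{t+L-1}=x_{t-k}^{t-k+L-1}$ for some $1\le k\le n$. If even $x_t$ has no match, take $L=1$.
\item \emph{Coding}: Send a flag bit and the cheaper of two descriptions: an offset and a length, in $\lceil\log n\rceil+\gamma\log(L+1)$ bits, or the phrase itself, in $\beta L$ bits. An unmatched symbol is sent uncoded.
\item \emph{Sliding}: Replace $t$ by $t+L$, and return to step 2 if $t\le N$.
\end{enumerate}
Since $\log(L+1)\le\log(n+1)+2L/n$, a phrase of length $L$ satisfies
\begin{equation}\label{eq:cost}
\min\{L,\log n\}\le\text{cost}\le C(\log n+L/n).
\end{equation}
We use nothing else about the coding step.

Let $R(n)$ be the upper limit, as $N\to\infty$, of the number of bits per symbol, and recall that $Q(n)=nR(n)/\log n$. Throughout this section $T$ is ergodic for $\mu$. All statements hold for almost every starting point, simultaneously for all $n$. The lower bounds also hold for the lower limit in $N$.

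\subsection{Bounds for Every Ergodic Exchange}
For $t>n$ put
\[
D_t=\min_{1\le k\le n}|y_t-y_{t-k}|,
\]
and let $k_t$ be the least minimizer. Call $t$ \emph{good} if $y_t\notin A_n$, that is, if $D_t<r(y_t)$. At a good time, $y_t$ and $y_{t-k_t}$ lie in the same component of $[0,1)\setminus B$. Hence $x_t=x_{t-k_t}$.

Suppose that $t$ and $t+1$ are both good. Both $T$ and $T^{-1}$ are translations on each component, so
\begin{align*}
D_{t+1}&\le|y_{t+1}-y_{t+1-k_t}|=D_t,\\
D_t&\le|y_t-y_{t-k_{t+1}}|=D_{t+1}.
\end{align*}
Equality holds throughout. Each of $k_t$ and $k_{t+1}$ is thus a minimizer at both times, and so $k_t=k_{t+1}$.

It follows that a whole run of good times can be copied with one offset. A phrase beginning in such a run extends at least to its end, so at most one phrase begins in each run. The number of phrases is therefore at most one more than twice the number of times that are not good. By the ergodic theorem these times have frequency $\mu(A_n)$. Summing (\ref{eq:cost}) over the phrases gives:

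\head{Critical Observation 3:} $Q(n)\le C\big(1+n\mu(A_n)\big)$.
\smallskip

We can always take $s=1$ in (\ref{eq:An}). In genus one we can take $s=2/n$, as we now show. After merging the intervals of each block, $T$ reverses three intervals of lengths $l_1,l_2,l_3$, where $l_2=0$ is allowed. It is then the first return map to $[0,1)$ of the rotation $\rho$ by $l_2+l_3$ on a circle of length $1+l_2<2$. By Dirichlet's theorem, some $\rho^p$ with $1\le p\le n$ moves points by less than $2/n$. If $r(y)>2/n$, then $\rho^{-p}y$ lies in $[0,1)$ within $2/n$ of $y$. It therefore equals $T^{-k}y$ for some $1\le k\le p$, and $y\notin A_n$.

Theorem 1 and Critical Observation 3 now give our first result. Its first inequality recovers the substring complexity estimate mentioned in the Introduction.

\head{Result 1:} For every ergodic exchange of $d$ intervals, every coding by $m$ intervals, and all $n,W\ge2$,
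\[
R(n)\le C\frac{\log^2n}{n},\qquad
\sum_{n=2}^W\frac{Q(n)}n\le C\log W .
\]
In genus one, and in particular for every irrational rotation,
\[
R(n)\le C\frac{\log n}{n}.
\]
The constant $C$ depends only on $d$, $m$ and $\gamma$.
\smallskip

Thus the windows with $R(n)>u\log n/n$ always have upper logarithmic density $O(1/u)$. Jain and Bansal~\cite{JB13} ask for which rotations and partitions the convergence is uniform. Result 1 gives uniformity over all irrational angles and all partitions into at most $m$ intervals.

\subsection{Windows with a Large Compression Ratio}
In this subsection the coding is separating. Call a time interval $[t,t')$ \emph{new} if the word $x_t^{t'-1}$ has no copy beginning in $[t-n,t)$. Let $n\ge4$, and consider disjoint new intervals of length at least $\log n$. None of them lies inside a phrase, so a phrase meets at most two of them. By (\ref{eq:cost}), the phrases meeting any one of them cost at least $\log n$ bits in total. Hence:

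\head{Critical Observation 4:} If the first $N$ positions contain at least $(f-o(1))N$ disjoint new intervals of length at least $\log n$, then $Q(n)\ge nf/2$.
\smallskip

Consider an initial path of $T$ ending with $\omega$, with induced domain $J=[0,\ell)$ and largest return time $H$. We first record a bound valid in any genus. Suppose that $H$ is large and that the first induced interval $[0,v)$ has length at least $\ell/(2d)$. Take $n=\lceil H/\kappa\rceil-1$.

If $y_t\in[0,v)$, then by (\ref{eq:bal}) the preceding $n$ points lie outside $J$, and so to the right of $v$. By Critical Observation 2, the interval $[t,t+H)$ is new. Such times $t$ have frequency at least $1/(2dH)$, and keeping every $\kappa$th one makes the intervals disjoint. Consequently,
\begin{equation}\label{eq:basic}
Q(\lceil H/\kappa\rceil-1)\ge c .
\end{equation}

Now let $\pi$ have higher genus, and suppose instead that the normalized vector lies in $\Omega_\eps$, with $\eps$ small in terms of $\pi$. Apply Theorem 4 to the induced map rescaled to $[0,1)$, and take
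\begin{equation}\label{eq:window}
n=\Big\lfloor\frac{H}{10\kappa\eps}\Big\rfloor .
\end{equation}
Let $t_1>n$ be a time with $y_{t_1}\in\ell Y$. Number the successive visits to $J$ as $t_j$, $j\in\mathbb Z$, so that $y_{t_j}=\ell z_j$. Put $K'=K+\kappa$. We claim that
\begin{equation}\label{eq:new}
[t_i,t_{K'i})\text{ is new whenever }1\le i\le\eps^{-1/3}/K' .
\end{equation}

Suppose that a copy begins at $s\in[t_i-n,t_i)$, and put $\delta=y_s-y_{t_i}$. If $y_s\notin J$, then $y_s\ge\ell$. If $y_s\in J$, then $s=t_j$ with $0<i-j\le\kappa n/H\le\frac1{10\eps}$. In both cases Theorem 4(a) gives $|\delta|\ge\ell/(10i)$.

The coding is separating, so the two orbits undergo the same translations along the copy, and their difference remains $\delta$. By Theorem 4(b), there is $j\in[i,Ki)$ such that the induced breakpoint $\ell v$ lies strictly between $y_{t_j}$ and $y_{t_j}+\delta$. By Critical Observation 2, the two words disagree within the next $H$ symbols. But $t_j+H\le t_{K'i}$ by (\ref{eq:bal}). This contradiction proves (\ref{eq:new}).

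Apply (\ref{eq:new}) to the admissible values $i=\lceil\eps^{-1/6}\rceil(K')^k$, $k\ge0$. We get at least $c\log(1/\eps)$ disjoint new intervals. For small $\eps$, each has length at least
\[
H\eps^{-1/6}/\kappa\ge n^{1/6}/\kappa\ge\log n .
\]
By Theorem 4(a), $|z_i-z_1|>\eps$ for $2\le i\le\eps^{-1/3}$. So all these intervals end before the next visit to $\ell Y$, and different visits give disjoint intervals. The visits have frequency
\[
\mu(\ell Y)\ge\frac{\eps}{3H}\ge\frac cn .
\]
Critical Observation 4 now yields:

\head{Critical Observation 5:} Let $\pi$ have higher genus and let $\eps$ be small. If an initial path ends with $\omega$ and its normalized vector lies in $\Omega_\eps$, then the window (\ref{eq:window}) satisfies
\[
Q(n)\ge c\log(1/\eps).
\]

\subsection{The Rate for Almost Every Exchange}
We use the stages of Theorem 2. By part (i) and the Borel-Cantelli lemma, for almost every $\lambda$ the map $T$ is uniquely ergodic and
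\begin{equation}\label{eq:growth}
H_{j+1}\le j^{2/\sigma}H_j\quad\text{for all large }j .
\end{equation}
If $2H_{j+1}\le n<2H_{j+2}$, then $j\le\log n$, because $H_j\ge2^j$. Critical Observations 1 and 3 therefore give, for every coding and all large $n$,
\begin{equation}\label{eq:upper}
Q(n)\le C\log(j+1)\le C\log\log n .
\end{equation}

For the converse, let $\pi$ have higher genus and let the coding be separating. Put $\eps_q=q^{-1/(5d)}$. For large $q$, the set $\Omega_{\eps_q}$ contains a ball of radius $\eps_q^2/2\ge q^{-1/(2d)}$. By Theorem 2(ii), almost surely, every large $q$ has a stage $j\in[q^2,4q^2]$ with $\lambda^{(j)}\in\Omega_{\eps_q}$. Critical Observation 5 gives a window $n\le H_j/\eps_q$ with $Q(n)\ge c\log q$.

By (\ref{eq:growth}), $\log H_j=O(q^2\log q)$, so $\log n\le q^3$ for large $q$. Given a large $W$, take $q=\lfloor(\log W)^{1/3}\rfloor$. Then $n\le W$ and $Q(n)\ge c\log\log W$. These windows tend to infinity with $W$, since each $Q(n)$ is finite.

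In genus one, apply Theorem 2(ii) to a fixed ball on which all coordinates exceed $1/(2d)$. For a separating coding, (\ref{eq:basic}) then holds at infinitely many stages. Combining these facts with (\ref{eq:upper}) and Result 1, we have proved our main result.

\head{Result 2:} Fix an irreducible permutation $\pi$. For almost every $\lambda\in\Delta$ the following hold.
\begin{enumerate}
\item[(a)] For every coding and all large $n$,
\[
R(n)\le C\,\frac{\log n\,\log\log n}{n}.
\]
\item[(b)] If $\pi$ has higher genus and the coding is separating, then for all large $W$,
\[
c\log\log W\le\max_{2\le n\le W}Q(n)\le C\log\log W .
\]
In particular,
\[
c\le\limsup_{n\to\infty}\frac{nR(n)}{\log n\,\log\log n}\le C .
\]
\item[(c)] If $\pi$ has genus one and the coding is separating, then
\[
c\le\limsup_{n\to\infty}\frac{nR(n)}{\log n}\le C .
\]
\end{enumerate}
The constants $c,C>0$ depend only on $\pi$, $m$ and $\gamma$.

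\subsection{Other Rates in Higher Genus}
Let $\pi$ have higher genus and let the coding be separating. For large $k$, let $O_k$ be the set of $\lambda$ that have an initial path ending with $\omega$, with $H\ge k$ and with normalized vector in $\Omega_{1/H}$. This set is open. It is also dense: almost every $\lambda$ lies in arbitrarily small cells of paths ending with $\omega$, and each such cell with $H\ge k$ meets $O_k$.

The path of any $\lambda\in\bigcap_kO_k$ contains infinitely many copies of $\omega$, so $T$ is uniquely ergodic. Critical Observation 5 with $\eps=1/H$ gives arbitrarily large windows $n\le H^2$ with
\begin{equation}\label{eq:residual}
Q(n)\ge c\log H\ge\tfrac c2\log n .
\end{equation}

To obtain intermediate rates we need loops that force a visit to $\Omega_\eps$ without making the return times too large. Start the induction at $\pi_0$ with a uniform length vector. Take a ball of radius $\eps^2/2$ in $\Omega_\eps$, and let $U$ be the concentric ball of half the radius. It has probability at least $c\eps^{2d}$. Choose $k=\lceil C\log(1/\eps)\rceil$ so that the cells at stage $k$ have diameter less than $\eps^2/4$.

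By Theorem 2(i), $E[H_k^{\sigma/2}]\le C^k$. For a large constant $C_0$, Markov's inequality then shows that $H_k>\eps^{-C_0}$ has smaller probability than $U$. So some vector in $U$ has $H_k\le\eps^{-C_0}$. Its path up to stage $k$ is a loop $\eta_\eps$ at $\pi_0$ with three properties: it ends with $\omega$, its cell lies in $\Omega_\eps$, and its column sums are at most $\eps^{-C_0}$.

Let $\phi$ be nondecreasing and unbounded on the integers $n\ge2$, with
\begin{equation}\label{eq:phi}
1\le\phi(n)\le\log n,\qquad\phi(n^2)=O(\phi(n)).
\end{equation}
We build an infinite path piece by piece. The first piece starts at $\pi$ and ends with enough copies of $\omega$ to make $\phi(H_1)$ large. Piece $j+1$ is $\eta_{\eps_j}$, where $\eps_j=2^{-\phi(H_j)}$. This path defines a uniquely ergodic exchange, and
\[
\log(H_{j+1}/H_j)\le C_0\phi(H_j).
\]
Critical Observations 1 and 3 give $Q(n)\le C\phi(n)$ for all large $n$. On the other hand, the normalized vector at stage $j$ lies in $\Omega_{\eps_j}$. Critical Observation 5 gives windows $n_j\to\infty$ with $n_j\le H_j/\eps_j\le H_j^2$ and $Q(n_j)\ge c\phi(H_j)$. By (\ref{eq:phi}), $\phi(n_j)=O(\phi(H_j))$. Together with (\ref{eq:residual}) and Result 1, this proves the following.

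\head{Result 3:} Let $\pi$ have higher genus.
\begin{enumerate}
\item[(a)] For a residual set of $\lambda\in\Delta$, the exchange is uniquely ergodic and every separating coding satisfies
\[
c\le\limsup_{n\to\infty}\frac{nR(n)}{\log^2n}\le C .
\]
\item[(b)] For every nondecreasing unbounded $\phi$ satisfying (\ref{eq:phi}), there is a uniquely ergodic exchange with permutation $\pi$ for which every separating coding satisfies
\[
0<\limsup_{n\to\infty}\frac{nR(n)}{\phi(n)\log n}<\infty .
\]
\end{enumerate}

\section{Conclusion}
For rotations coded by finitely many intervals, the bound of Jain and Bansal holds with exponent $a=1$, uniformly in the angle. On logarithmic average over the windows, the same rate holds for every ergodic interval exchange. In higher genus, with a separating coding, the worst windows cost more. The extra factor has order $\log\log n$ for almost every length vector and order $\log n$ for a residual set.

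Two questions remain open. We have not determined the value of the upper limit in Result 2(b), or whether it is the same for almost all length vectors. Our lower bounds also require a separating coding, and we do not know whether they hold for every partition into two intervals.

\end{document}
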